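# Diagonal stability of Z-transformations on proper cones, and a characterization of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Gowda and Tao proved that a positive stable **Z**-transformation on a symmetric cone is diagonally stable, with quadratic representations in the role of diagonal matrices. We prove two theorems for an arbitrary proper cone $K$ in a finite dimensional space. First, a **Z**-transformation $L$ on $K$ is positive stable if and only if $LD+DL^T$ is positive definite for some sum $D$ of terms $x\otimes x$ with $x$ on extreme rays of $K$. Second, for interior points $a$ of $K$ and $b$ of $K^*$, consider the **Z**-transformations for which $La$ and $L^Tb$ are again interior points of these cones. Every such family has a common quadratic Lyapunov function if and only if $K$ is symmetric for some inner product. On any other proper cone, some three members of one family already have none.

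**Keywords** Z-transformation · Diagonal stability · Extreme ray · Common Lyapunov function · Symmetric cone

**Mathematics Subject Classification** 15B48 · 17C55 · 52A20 · 90C33 · 93D30

## 1 Introduction

For a real square matrix $M$ with nonpositive off-diagonal entries, the following classical conditions are equivalent [3]:

1. The linear complementarity problem LCP$(M,q)$ is solvable for every $q$.
2. $Ma>0$ for some $a>0$.
3. $M^Tb>0$ for some $b>0$.
4. All eigenvalues of $M$ have positive real parts ($M$ is positive stable).
5. $MD+DM^T$ is positive definite for some positive diagonal matrix $D$.

More is true in (5): one may take $D=\mathrm{diag}(a_i/b_i)$, so a single $D$ serves all matrices that share the vectors $a$ and $b$.

Now let $K$ be a proper cone in a finite dimensional real Hilbert space $V$. A linear map $L$ on $V$ is a **Z**-transformation, written $L\in\mathbf Z(K)$, if
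$$x\in K,\quad y\in K^*,\quad \langle x,y\rangle=0\quad\Longrightarrow\quad\langle Lx,y\rangle\le 0 .$$
Gowda and Tao [7] extended the equivalence of (1)–(4) to all proper cones. They extended (5) to symmetric cones only, taking for $D$ a quadratic representation of the underlying Euclidean Jordan algebra ([7], Theorem 11). Their $D$ also depends only on $a$ and $b$.

Dalin, Ovseevich and Margaliot [4] later obtained such Lyapunov functions on symmetric cones by a different method. The bounded real lemma and the KYP lemma have been carried over to the same class of cones [12, 9]. On self-dual cones, Vladu [14] studies cone-preserving solutions that need not be self-adjoint, and Mason [10] studies diffusive maps as substitutes for diagonal matrices. Completely positive solutions on general cones appear in Gowda [6]; on the orthant these need not be diagonal. Vladu observes that symmetric cones appear to be the natural setting for diagonal solutions.

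We show that the two features of (5) have different ranges of validity, and we determine both.

- *Diagonal stability holds on every proper cone* (Theorem 2). The diagonal matrices are replaced by the sums $\sum x_k\otimes x_k$ in which each $x_k$ lies on an extreme ray of $K$. This adds (5) to the Gowda–Tao equivalences with no self-duality or homogeneity assumption.
- *A Lyapunov function depending only on $a$ and $b$ exists, for all $a$ and $b$, exactly on the cones that are symmetric for some inner product* (Theorem 3). The necessity is the new part. No structure is imposed on the quadratic Lyapunov function, and three transformations at a time suffice to detect asymmetry.

Section 2 collects background. Section 3 proves diagonal stability and estimates the number of extreme rays needed. Section 4 states the characterization of symmetric cones and reduces it to a geometric theorem, which is proved in Sect. 5.

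## 2 Preliminaries

Throughout, $n=\dim V$, and $K$ is a proper cone (closed, convex, pointed, with nonempty interior $K^\circ$) with dual $K^*$. We write $\operatorname{ri}$ for relative interior, $x\otimes y$ for the map $z\mapsto\langle y,z\rangle x$, and $A\succ0$ ($A\succeq 0$) when $A$ is self-adjoint and positive definite (semidefinite). A *pair* is an element $(a,b)$ of $K^\circ\times(K^*)^\circ$.

### 2.1 Z-transformations

For a pair $(a,b)$, put
$$\mathbf Z(a,b):=\{L\in\mathbf Z(K): La\in K^\circ,\ L^Tb\in (K^*)^\circ\}.$$
We call $H\succ0$ a *Lyapunov operator* for $L$ if $HL+L^TH\succ0$. Equivalently, $D=H^{-1}$ satisfies $LD+DL^T\succ0$. By Lyapunov's theorem, $L$ has a Lyapunov operator exactly when it is positive stable. The **Q**-*property* means that for every $q\in V$ there is $x\in K$ with $Lx+q\in K^*$ and $\langle x,Lx+q\rangle=0$.

**Theorem 1** ([7], Theorems 6 and 7, Corollary 2) *Let $L\in\mathbf Z(K)$.*

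(i) *The following are equivalent: $L$ has the **Q**-property; $La\in K^\circ$ for some $a\in K^\circ$; $L^Tb\in(K^*)^\circ$ for some $b\in (K^*)^\circ$; $L$ is positive stable.*

(ii) *If $K=K^*$ and $L\in\mathbf Z(a,a)$ for some $a\in K^\circ$, then $L+L^T\succ0$.*

### 2.2 Faces

For $u\in K$ and $v\in K^*$, let
$$u^\triangle:=\{y\in K^*:\langle u,y\rangle=0\},\qquad v^\triangle:=\{x\in K:\langle x,v\rangle=0\}.$$
A ray of $K$ is *exposed* if it has the form $v^\triangle$, and a nonzero vector on such a ray is also called exposed. We use three standard facts and their counterparts for $K^*$.

- **(F1)** An element $u\in K$ is interior if and only if $u^\triangle=\{0\}$.
- **(F2)** If $u\in K$ and $h\in V$ is strictly positive on $u^\triangle\setminus\{0\}$, then $su+h\in K$ for all large $s$. This follows from compactness of the set of unit vectors in $K^*$.
- **(F3)** $K$ is the closed convex cone generated by its exposed rays (Straszewicz's theorem, [11], Sect. 18).

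### 2.3 Symmetric cones

We call $K$ *symmetrizable* if it is symmetric, that is, self-dual and homogeneous, for some inner product on $V$. By the Koecher–Vinberg theorem ([5], Chap. III), such a cone is the cone of squares of a Euclidean Jordan algebra.

**Proposition 1** *$K$ is symmetrizable if and only if for every pair $(a,b)$ there is $H\succ0$ with $H(K)=K^*$ and $Ha=b$.*

*Proof* Suppose $K$ is symmetric for the inner product $\langle M\cdot,\cdot\rangle$, so that $M(K)=K^*$. By [7], Proposition 2, there is $c\in K^\circ$ whose quadratic representation satisfies $P_ca=M^{-1}b$. Take $H=MP_c$.

Conversely, $K$ is self-dual for $\langle H\cdot,\cdot\rangle$. If $H$ and $H'$ correspond to $(a,b)$ and $(a',b)$, then $(H')^{-1}H$ is an automorphism of $K$ taking $a$ to $a'$. □

Let $F$ be a symmetrizable cone with dual $G$, and let $v\in\operatorname{ri}G$. By homogeneity, the Jordan structure can be chosen so that $\operatorname{tr}p=\langle p,v\rangle$. The linear map $T$ defined by $\langle p,Tp'\rangle=\operatorname{tr}(p\circ p')$ carries $F$ onto $G$ and the unit element to $v$. Extreme rays of $F$ are generated by primitive idempotents, which have trace one. Together with the spectral theorem, this gives:

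- **(S1)** All extreme rays of $F$ and $G$ are exposed.
- **(S2)** For $u\in\operatorname{ri}F$ we can write $u=\sum t_ix_i$ and $v=\sum y_i$, where $t_i>0$, the $x_i\in F$ and $y_i\in G$ lie on extreme rays, and $\langle x_i,y_j\rangle=\delta_{ij}$.
- **(S3)** The form $\langle p,Tp'\rangle$ is symmetric. If $x$ lies on an extreme ray of $F$ and $\langle x,v\rangle=1$, then $Tx$ lies on an extreme ray of $G$, $v-Tx\in G$, and $\langle x,v-Tx\rangle=0$.

## 3 Diagonal stability on proper cones

**Definition 1** $\mathcal D(K)$ is the set of finite sums $\sum x_k\otimes x_k$ in which each $x_k$ lies on an extreme ray of $K$.

This is a convex cone, and $\mathcal D(R^n_+)$ is the set of nonnegative diagonal matrices. The proof below begins with the separation argument used for matrices by Barker, Berman and Plemmons [2].

**Theorem 2** *Let $K$ be a proper cone and $L\in\mathbf Z(K)$. The conditions in Theorem 1(i) hold if and only if*
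$$LD+DL^T\succ0\quad\text{for some } D\in\mathcal D(K).\tag{1}$$
*Any such $D$ is positive definite, and it is a sum of at most $n(n+1)/2$ terms as in Definition 1.*

*Proof* Suppose (1) holds. We have $D\succeq0$, and $Dz=0$ gives $\langle(LD+DL^T)z,z\rangle=0$. Hence $D\succ0$, and $L$ is positive stable. The bound on the number of terms is Carathéodory's theorem for cones.

Conversely, choose $b\in(K^*)^\circ$ with $L^Tb\in(K^*)^\circ$, and suppose (1) fails. Separating the convex cone $\{LD+DL^T:D\in\mathcal D(K)\}$ from the open cone of positive definite operators, we obtain a nonzero $X\succeq0$ with
$$\langle Lx,Xx\rangle\le0\quad\text{for all $x$ on extreme rays of }K.\tag{2}$$
The set $B=\{z\in K:\langle z,b\rangle=1\}$ is compact and spans $V$. So the convex function $\langle Xz,z\rangle$ has a maximum $m>0$ on $B$, attained at an extreme point $x$. By the Cauchy–Schwarz inequality, $\langle Xx,z\rangle\le m$ for all $z\in B$. Therefore
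$$y:=mb-Xx\in K^*\quad\text{and}\quad\langle x,y\rangle=0 .$$
The **Z**-property gives $\langle Lx,y\rangle\le0$, that is,
$$\langle Lx,Xx\rangle\ge m\langle x,L^Tb\rangle>0 .$$
This contradicts (2). □

**Corollary 1** *Let $K=K_1\times\dots\times K_m$ be a product of proper cones. Every positive stable $L\in\mathbf Z(K)$ has a block diagonal Lyapunov operator.*

*Proof* Each extreme ray of $K$ lies in one factor. So $D$ in (1) is block diagonal, and so is $D^{-1}$. □

**Example 1** Let $K$ be the Lorentz cone, $n\geq 3$, and $J=\mathrm{diag}(1,-1,\dots,-1)$. By Sturm and Zhang [13], a matrix $D\succeq0$ with $\operatorname{tr}(JD)=0$ is a sum of $\operatorname{rank}D$ terms $x\otimes x$ with $\langle Jx,x\rangle=0$. Hence $\mathcal D(K)=\{D\succeq0:\operatorname{tr}(JD)=0\}$, and $n$ extreme rays suffice in (1).

In general, quadratically many rays are needed.

**Example 2** Let $V=\{(\xi,\eta)\in R^r\times R^s:\sum\xi_i=\sum\eta_j\}$, so that $n=r+s-1$, and let $K$ consist of the nonnegative elements of $V$. Its extreme rays are generated by the $rs$ vectors $x_{ij}=(e_i,f_j)$, where $e_i$ and $f_j$ are coordinate vectors. Let $a=(\frac1r\mathbf 1,\frac1s\mathbf 1)$, and let $b,c\in V$ represent the functionals $\sum\xi_i$ and $\xi_1$. The projection $P(\xi,\eta)=(\xi,\frac1s(\sum\xi_i)\mathbf 1)$ preserves $K$ and fixes $a$, while $P^T$ fixes $b$ and $c$. For $\delta,\varepsilon>0$,
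$$L_{\delta,\varepsilon}:=\varepsilon I+\delta(I-a\otimes b)+(I-P)\in\mathbf Z(a,b).$$
We claim that for suitable $\delta$ and $\varepsilon$, every solution $D=\sum d_{ij}\,x_{ij}\otimes x_{ij}$ of (1) with $d_{ij}\geq0$ has all $d_{ij}>0$.

Suppose not. After relabeling, there is a sequence of values $\delta\to0$ such that, for each of them, solutions with $d_{11}=0$ and $\sum d_{ij}=1$ exist for arbitrarily small $\varepsilon$. Note that if $AD+DA^T\succeq0$ and $A^Tw=0$, then $ADw=0$.

First let $\varepsilon\to0$ along a subsequence on which $D$ converges. The limit satisfies $L_{\delta,0}Db=0$. The kernel of $L_{\delta,0}$ is $Ra$ and $\langle Db,b\rangle=1$, so $Db=a$. Next let $\delta\to0$ in the same way. The new limit satisfies $Db=a$ and $(I-P)Dc=0$. Since $Dc=\sum_jd_{1j}x_{1j}$, all $d_{1j}$ are equal, and hence zero. Thus $Dc=0$, contradicting $\langle Dc,b\rangle=\langle c,a\rangle=1/r$.

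Taking $|r-s|\le1$, we see that $\lfloor(n+1)^2/4\rfloor$ rays can be necessary in dimension $n$.

## 4 Simultaneous stability and symmetric cones

The operator $D$ in Theorem 2 depends on $L$. For a time-varying system $\dot x+L(t)x=0$ with $L(t)\in\mathbf Z(a,b)$, one wants a single Lyapunov operator for the whole family. Its existence is governed by the following property of $K$.

**Definition 2** A *splitting* of a pair $(a,b)$ is an $(x,y)\in K\times K^*$ such that
$$u:=a-x\in K,\qquad v:=b-y\in K^*,\qquad\langle x,v\rangle=\langle u,y\rangle=0 .$$
Its *weight* is $\langle x,y\rangle=\langle x,b\rangle=\langle a,y\rangle$. The cone $K$ has the *reciprocity property* if
$$\langle x,y'\rangle=\langle x',y\rangle$$
whenever $(x,y)$ and $(x',y')$ are splittings of the same pair.

The weight vanishes only for the splitting $(0,0)$. If $(x,y)$ is a splitting of $(a,b)$, so is $(u,v)$. Moreover, $(\alpha x,\gamma y)$ is a splitting of the pair $(\alpha x+\beta u,\gamma y+\delta v)$ for all $\alpha,\beta,\gamma,\delta>0$.

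**Theorem 3** *For a proper cone $K$, the following are equivalent:*

(a) *$K$ is symmetrizable.*

(b) *Every positive stable $L\in\mathbf Z(K)$ has a Lyapunov operator $H$ with $H(K)=K^*$.*

(c) *For every pair $(a,b)$, the members of $\mathbf Z(a,b)$ have a common Lyapunov operator.*

(d) *For every pair $(a,b)$, any three members of $\mathbf Z(a,b)$ have a common Lyapunov operator.*

(e) *$K$ has the reciprocity property.*

The implications from (a) to (b) and (c) are the content of the proof of Theorem 11 in [7]. For the converses we test with transformations of a simple form. If $(x,y)$ is a splitting of $(a,b)$ with weight $t>0$, then $E=t^{-1}x\otimes y$ preserves $K$, $Ea=x$, and $E^Tb=y$. Hence
$$(1+\varepsilon)I-E\in\mathbf Z(a,b)\qquad(\varepsilon>0).\tag{3}$$

**Lemma 1** *Let $H$ be a Lyapunov operator for the transformation in (3). Then $H^{1/2}EH^{-1/2}=p\otimes q$, where $\|p\|=\langle p,q\rangle=1$ and*
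$$\|q\|^2=t^{-2}\langle Hx,x\rangle\langle H^{-1}y,y\rangle<(1+2\varepsilon)^2 .$$

*Proof* Take $p=H^{1/2}x/\|H^{1/2}x\|$ and $q=t^{-1}\|H^{1/2}x\|H^{-1/2}y$. The Lyapunov inequality becomes $2(1+\varepsilon)I-(p\otimes q+q\otimes p)\succ0$. The operator in parentheses has the eigenvalue $1+\|q\|$, with eigenvector $\|q\|p+q$. □

*Proof of Theorem 3* (a) ⇒ (b), (c): Given $(a,b)$, take $H$ from Proposition 1. For the inner product $\langle H\cdot,\cdot\rangle$, the cone $K$ is self-dual, and each $L\in\mathbf Z(a,b)$ is still a **Z**-transformation. Its adjoint $H^{-1}L^TH$ maps $a$ to $H^{-1}L^Tb\in K^\circ$. By Theorem 1(ii), $HL+L^TH\succ0$. This proves (c). It also proves (b), because every positive stable $L\in\mathbf Z(K)$ lies in some $\mathbf Z(a,b)$.

(b) ⇒ (a): Let $(a,b)$ be a pair, scaled so that $\langle a,b\rangle=1$. Apply (b) to (3) with $E=a\otimes b$, and normalize the resulting $H_\varepsilon$ by $\langle H_\varepsilon a,a\rangle=1$. By Lemma 1, $\langle H_\varepsilon^{-1}b,b\rangle<(1+2\varepsilon)^2$.

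If $z\in K\cap(a-K)$, then $\langle H_\varepsilon(a-z),a+z\rangle\ge0$, so $\langle H_\varepsilon z,z\rangle\le1$. Since $K\cap(a-K)$ has interior points, the $H_\varepsilon$ are bounded. Likewise the $H_\varepsilon^{-1}$ stay bounded as $\varepsilon\to0$. A limit point $H\succ0$ satisfies $H(K)=K^*$, $\langle Ha,a\rangle=1$ and $\langle H^{-1}b,b\rangle\le1$. Equality in the Cauchy–Schwarz inequality forces $Ha=b$, and Proposition 1 applies.

(c) ⇒ (d) is trivial.

(d) ⇒ (e): Let $(x,y)$ and $(x',y')$ be nonzero splittings of $(a,b)$. Let $E_0,E_1,E_2$ correspond to the splittings $(a,b)$, $(x,y)$, $(x',y')$. Direct computation gives
$$\operatorname{tr}(E_0E_1E_2)=\frac{\langle x',y\rangle}{\langle a,b\rangle},\qquad \operatorname{tr}(E_2E_1E_0)=\frac{\langle x,y'\rangle}{\langle a,b\rangle}.$$
For each $\varepsilon>0$, choose a common Lyapunov operator for the three transformations (3). By Lemma 1, the $E_i$ are simultaneously similar to operators $p_i\otimes q_i$ with $\|p_i\|=1$ and $\|q_i-p_i\|^2=\|q_i\|^2-1<4\varepsilon(1+\varepsilon)$. So the two traces equal
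$$\langle q_0,p_1\rangle\langle q_1,p_2\rangle\langle q_2,p_0\rangle\quad\text{and}\quad\langle q_2,p_1\rangle\langle q_1,p_0\rangle\langle q_0,p_2\rangle .$$
The difference of these products tends to zero with $\varepsilon$. The traces do not depend on $\varepsilon$, so they are equal.

(e) ⇒ (a) is Theorem 4 below. □

**Remark 1** Neither self-duality nor homogeneity alone is enough for any of (b)–(e). For instance, they all fail on the self-dual cone over a regular pentagon and on every homogeneous cone that is not symmetrizable.

## 5 Reciprocity implies symmetry

**Theorem 4** *A proper cone with the reciprocity property is symmetrizable.*

A proper cone of dimension at most two is linearly isomorphic to an orthant. So in this section we assume that $n\ge3$ and that $K$ has the reciprocity property. Since $K^*$ then has it too, each statement below has a dual version in which $K$ and $K^*$ are interchanged.

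### 5.1 The least weight

For a pair $(a,b)$, define
$$\mu(a,b):=\min\left\{\frac{\langle x,b\rangle\langle a,y\rangle}{\langle x,y\rangle}:x\in K,\ y\in K^*,\ \langle x,y\rangle>0\right\}.$$
In the base of $K$ cut out by $b$, splittings correspond to affine diameters through the point determined by $a$, and $\mu$ encodes Minkowski's measure of symmetry at that point; see [8].

The reciprocal $1/\mu$ is the maximum of $\langle x,y\rangle/(\langle x,b\rangle\langle a,y\rangle)$ over unit vectors $x\in K$, $y\in K^*$. So the minimum is attained, and $\mu$ is positive and locally Lipschitz. In each variable separately, $\mu$ is positively homogeneous, concave and nondecreasing in the cone order, and it tends to zero at boundary points. By definition,
$$\langle z,b\rangle a-\mu(a,b)z\in K\qquad(z\in K),\tag{4}$$
and the dual inclusion holds as well.

Every nonzero splitting has weight at least $\mu(a,b)$. Conversely, scale a minimizer so that $\langle x,b\rangle=\langle a,y\rangle=\mu(a,b)$. Then $\langle x,y\rangle=\mu(a,b)$, and (4) and its dual show that $(x,y)$ is a splitting. We call a splitting of weight $\mu(a,b)$ *minimal*.

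Let $(a(s),b(s))$ be a smooth curve of pairs. At a value of $s$ where $\mu(a(s),b(s))$ is differentiable, choose a minimal splitting $(x,y)$. The smooth function $\langle x,b(\cdot)\rangle\langle a(\cdot),y\rangle/\langle x,y\rangle$ touches $\mu$ from above there, so
$$\frac{d}{ds}\mu(a(s),b(s))=\langle\dot a(s),y\rangle+\langle x,\dot b(s)\rangle .\tag{5}$$

**Lemma 2** *If $(x,y)$ is a splitting of $(x+u,y+v)$, then $\mu(sx+u,\,s^{-1}y+v)$ is independent of $s>0$.*

*Proof* At a point of differentiability, let $(x',y')$ be a minimal splitting of $(sx+u,s^{-1}y+v)$. By (5), the derivative is
$$s^{-1}\big(\langle sx,y'\rangle-\langle x',s^{-1}y\rangle\big).$$
This vanishes by reciprocity, because $(sx,s^{-1}y)$ is a splitting of the same pair. A locally Lipschitz function whose derivative vanishes almost everywhere is constant. □

The next proof is modeled on Hopf's argument in ergodic theory, which compares an invariant function along asymptotic orbits.

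**Lemma 3** *Let $(x,y)$ and $(x,y')$ be splittings of the pairs $(x+u,y+v)$ and $(x+u',y'+v)$, respectively. If $u'-u$ is nonnegative on $x^\triangle$ and $y'-y$ is nonnegative on $v^\triangle$, then*
$$\mu(x+u',y'+v)\ge\mu(x+u,y+v).$$

*Proof* Fix $\theta\in(0,1)$. By (F1), $u$ is strictly positive on $x^\triangle\setminus\{0\}$, and hence so is $u'-\theta u$. Similarly, $y'-\theta y$ is strictly positive on $v^\triangle\setminus\{0\}$. By (F2), for large $s$,
$$(sx+u')-\theta(sx+u)\in K,\qquad (s^{-1}y'+v)-\theta(s^{-1}y+v)\in K^* .$$
Thus $\mu(sx+u',s^{-1}y'+v)\ge\theta^2\mu(sx+u,s^{-1}y+v)$. Apply Lemma 2 to both sides and let $\theta\to1$. □

**Lemma 4** *If $(x,y)$ is a minimal splitting of $(x+u,y+v)$, then*
$$v^\triangle=R_+x,\qquad u^\triangle=R_+y,\qquad u\in\operatorname{ri}y^\triangle,\qquad v\in\operatorname{ri}x^\triangle .$$
*In particular, $u$ and $v$ are nonzero, and $x$ and $y$ are exposed.*

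*Proof* Put $t=\langle x,y\rangle$. By Lemma 2 and (4),
$$\langle z,s^{-1}y+v\rangle(sx+u)-tz\in K\qquad(z\in K,\ s>0).$$
For $z\in v^\triangle$, letting $s\to\infty$ gives $\langle z,y\rangle x-tz\in K$. This vector is orthogonal to the interior point $y+v$ of $K^*$, so it is zero. Hence $v^\triangle=R_+x$.

For $z\in y^\triangle$, letting $s\to0$ gives $\langle z,v\rangle u-tz\in y^\triangle$. Thus every element of $y^\triangle$ is dominated by a multiple of $u$, which means that $u\in\operatorname{ri}y^\triangle$. The other two assertions are dual. □

### 5.2 Matched vectors

We say that $x\in K$ and $y\in K^*$ are *matched* if $(x,y)$ is a minimal splitting of some pair. By homogeneity of $\mu$, this depends only on the rays of $x$ and $y$.

**Lemma 5** *Let $x$ and $y$ be matched, and put $F=y^\triangle$, $G=x^\triangle$.*

(i) *Suppose $u'\in K$, $x+u'\in K^\circ$ and $0\ne y'\in(u')^\triangle$. Then $x$ and $y'$ are matched, $u'\in\operatorname{ri}(y')^\triangle$, and $(u')^\triangle=R_+y'$.*

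(ii) *The inner product pairs $\operatorname{span}F$ and $\operatorname{span}G$ nondegenerately, and $F$ and $G$ are dual to each other under this pairing.*

(iii) *$F$, as a proper cone in its span, has the reciprocity property.*

*Proof* Let $(x,y)$ be a minimal splitting of $(x+u,y+v)$, with weight $t$.

(i) Since $\langle x,y'\rangle=\langle x+u',y'\rangle>0$, we may scale $y'$ so that $\langle x,y'\rangle=t$. By Lemma 4, $v^\triangle=R_+x$. So $y'-y$ vanishes on $v^\triangle$, and $y'+v$ is interior by (F1). Since $u'$ is strictly positive on $G\setminus\{0\}$, we may scale $u'$ so that $u'-u$ is nonnegative on $G$. Now $(x,y')$ is a splitting of $(x+u',y'+v)$ with weight $t$, and Lemma 3 gives $\mu(x+u',y'+v)\ge t$. This splitting is therefore minimal. Lemma 4 gives the remaining assertions.

(ii) If $u'\in F$ is strictly positive on $G\setminus\{0\}$, then $x+u'\in K^\circ$, so $u'\in\operatorname{ri}F$ by (i) with $y'=y$. Suppose that some $z\in\operatorname{span}F\setminus F$ is nonnegative on $G$. The segment from $u\in\operatorname{ri}F$ to $z$ meets the relative boundary of $F$ at a point other than $z$. That point is strictly positive on $G\setminus\{0\}$, which is a contradiction. Thus
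$$F=\{z\in\operatorname{span}F:\langle z,w\rangle\ge0\ \text{for all }w\in G\}.$$
The dual identity describes $G$. Since $F$ and $G$ are pointed, the pairing is nondegenerate.

(iii) Let $u'\in\operatorname{ri}F$ and $v'\in\operatorname{ri}G$. By (ii) and (F1), $(x+u',y+v')$ is a pair for $K$. Every splitting of $(u',v')$ relative to $F$ and $G$ is also a splitting of this pair. □

**Lemma 6** *Every exposed vector of $K$ or $K^*$ is matched with some vector.*

*Proof* We first show that the vectors $x\in K$ that are matched with something span $V$. Suppose $w\ne0$ is orthogonal to all of them, and fix a pair $(a,b)$. By (5), $\mu(a,b+sw)$ is constant on the interval of those $s$ for which $b+sw\in(K^*)^\circ$. This interval has a finite endpoint, since $K^*$ contains no line. At that endpoint $\mu$ tends to zero, a contradiction.

Now let $R_+y'=(u')^\triangle$ be an exposed ray of $K^*$. There is an $x$, matched with something, such that $\langle x,y'\rangle>0$. Then $x+u'\in K^\circ$ by (F1), and Lemma 5(i) shows that $x$ and $y'$ are matched. The assertion for $K$ is dual. □

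### 5.3 Proof of Theorem 4

We use induction on $n$. If $x$ and $y$ are matched, then Lemma 5 and the induction hypothesis show that $y^\triangle$ is symmetrizable, with dual $x^\triangle$. By (S1), an extreme ray of $x^\triangle$ has the form $x^\triangle\cap p^\perp=(x+p)^\triangle$ with $p\in y^\triangle$. Hence
$$\text{every extreme ray of $x^\triangle$ is an exposed ray of $K^*$.}\tag{6}$$

For $b\in(K^*)^\circ$, define
$$\Gamma_b:=\{(x,y): x\text{ and }y\text{ are matched},\ \langle x,b\rangle=1,\ b-y\in x^\triangle\}.$$
Lemma 6 and the dual of Lemma 5(i) give a membership test:

> (∗) If $y\in K^*$ is exposed, $b-y\in K^*$, $x\in(b-y)^\triangle$ and $\langle x,b\rangle=1$, then $(x,y)\in\Gamma_b$ and $b-y\in\operatorname{ri}x^\triangle$.

**Step 1.** *Every exposed ray of $K^*$ contains the second component of a member of $\Gamma_b$. For every exposed $x\in K$ with $\langle x,b\rangle=1$, there is exactly one $y$ with $(x,y)\in\Gamma_b$.*

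For the first assertion, choose $y$ on the ray so that $b-y$ is a boundary point of $K^*$, and apply (∗).

For the second, fix $u\in K^\circ$ and minimize $\langle u,\cdot\rangle$ over $K^*\cap(b+\operatorname{span}x^\triangle)$. The minimum is attained at some $y$, and $\langle x,y\rangle=1$. The affine set contains the interior point $b$, so there is a Lagrange multiplier $u'\in K$ with $\langle u',y\rangle=0$ and $u'-u\perp x^\triangle$. Then $x+u'\in K^\circ$ by (F1). By Lemmas 6 and 5(i), $x$ and $y$ are matched. The vector $b-y$ lies in $\operatorname{span}x^\triangle$ and is nonnegative on $y^\triangle$, so it lies in $x^\triangle$ by Lemma 5(ii). Thus $(x,y)\in\Gamma_b$.

If also $(x,\tilde y)\in\Gamma_b$, then $\tilde y-y$ lies in $\operatorname{span}x^\triangle$ and is nonnegative on $y^\triangle$. Hence $\tilde y-y\in x^\triangle$. By symmetry $y-\tilde y\in x^\triangle$, so $y=\tilde y$.

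**Step 2.** *We have $\langle x,y'\rangle=\langle x',y\rangle$ for all $(x,y),(x',y')\in\Gamma_b$.*

This identity is an analog of the symmetry of transition probabilities in the work of Alfsen and Shultz [1], and Step 3 uses it as they do. We consider two cases.

*Case 1: no sum of two exposed vectors of $K$ is interior.* Then $(x+x')^\triangle$ is a nonzero face of $x^\triangle$, so it contains an extreme ray of $x^\triangle$. By (6) and Step 1, there is $(z,w)\in\Gamma_b$ with $w$ on that ray.

Put $F=w^\triangle$, $G=z^\triangle$ and $v=b-w\in\operatorname{ri}G$, and let $T$ be as in (S3). The vectors $x$ and $x'$ lie on extreme rays of $F$, and $\langle x,v\rangle=\langle x',v\rangle=1$. By (S3) and (6), $Tx$ is exposed in $K^*$. Also, $b-Tx=w+(v-Tx)$ belongs to $K^*$ and is orthogonal to $x$. By (∗) and the uniqueness in Step 1, $y=Tx$. Likewise $y'=Tx'$, and the identity follows from (S3).

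*Case 2: $x_0+x_1\in K^\circ$ for some exposed vectors $x_0,x_1$.* We first describe the boundary of $K$. Write $R_+x_1=w^\triangle$. By Lemmas 6 and 5(i), $x_0$ and $w$ are matched. By Lemma 5(ii), $x_0^\triangle$ is a ray $R_+v_0$, and since $x_0$ is exposed, $v_0^\triangle=R_+x_0$.

If $z$ is a boundary point of $K$ outside $R_+x_0$, then $\langle z,v_0\rangle>0$, so $x_0+z\in K^\circ$. By Lemma 5(i), $z^\triangle$ is a ray $R_+w'$, with $x_0$ and $w'$ matched. By Lemma 5(ii), $(w')^\triangle$ is one-dimensional. Thus, for every nonzero boundary point $z$ of $K$, the face $z^\triangle$ is a ray, and its nonzero elements expose $R_+z$.

Consequently, the splittings with $x\neq0$ and $u\ne0$ are obtained as follows. Choose nonzero $x,u$ on distinct boundary rays of $K$, and nonzero $y\in u^\triangle$, $v\in x^\triangle$. Then $(x+u,y+v)$ is a pair, and the weights $t=\langle x,y\rangle$ and $t'=\langle u,v\rangle$ are positive.

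Lemma 2, applied to $(x,y)$ and to $(u,v)$, shows that $\mu(x+u,y+v)$ depends only on $t$, $t'$ and the rays of $x$ and $u$. It does not depend on the ray of $u$. Indeed, for another ray different from that of $x$, choose $u'$ on it and $y'\in(u')^\triangle$ with $\langle u',v\rangle=t'$ and $\langle x,y'\rangle=t$; then Lemma 3 applies in both directions. Interchanging $(x,y)$ and $(u,v)$ shows that it does not depend on the ray of $x$ either. As $n\ge3$, there are at least three boundary rays, so any ordered choice of two distinct rays can be reached from any other by changing one ray at a time. Therefore
$$\mu(x+u,y+v)=f(t,t')$$
for a single function $f$, and $f(t,t')=f(t',t)$. This function is concave, because $\mu$ is concave in its first variable.

Let $a\in K^\circ$ with $\langle a,b\rangle=2$. A minimal splitting of $(a,b)$ is of the above kind by Lemma 4. Hence, for some $t\in(0,2)$,
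$$\mu(a,b)=f(t,2-t)\le f(1,1)=:m .$$
Equality holds for at most one such $a$. To see this, suppose it holds at $a_1$ and $a_2$. By concavity it holds at their midpoint $\bar a$. Let $(\bar x,\bar y)$ be a minimal splitting of $(\bar a,b)$, so that $\langle\bar x,b\rangle=m$. By (4), both $a_i-\bar x$ lie in $K$. Their sum is orthogonal to $\bar y$, so both lie on the ray $\bar y^\triangle$. They have the same inner product with $b$, and therefore $a_1=a_2$.

Finally, given $(x,y)\in\Gamma_b$, choose $u\in y^\triangle$ with $\langle u,b\rangle=1$. Then $(x,y)$ is a splitting of $(x+u,b)$ with $t=t'=1$, so $x+u$ is the unique point at which equality holds. All members of $\Gamma_b$ are thus splittings of one pair, and reciprocity gives the identity.

**Step 3.** *There is a self-adjoint $H_b$ with $H_bx=y$ for all $(x,y)\in\Gamma_b$, and $H_b(K)=K^*$.*

By Step 1 and (F3), we can choose members $(x_i,y_i)$ of $\Gamma_b$ whose first components form a basis of $V$. Define $H_bx_i=y_i$. By Step 2, $H_b$ is self-adjoint. For any $(x,y)\in\Gamma_b$ and every $i$,
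$$\langle H_bx,x_i\rangle=\langle x,y_i\rangle=\langle y,x_i\rangle ,$$
so $H_bx=y$. By Step 1, $H_b$ maps the set of exposed vectors of $K$ onto that of $K^*$. By (F3), it is invertible and $H_b(K)=K^*$.

**Step 4.** *Conclusion.*

Let $(a,b)$ be any pair. Take a minimal splitting $(x,y)$. By Lemma 4, we may apply (S2) to $a-x\in\operatorname{ri}y^\triangle$ and $b-y\in\operatorname{ri}x^\triangle$. Adjoining $x/\langle x,y\rangle$ and $y$ to the resulting vectors, and using (6), we obtain
$$a=\sum t_ix_i,\qquad b=\sum y_i,\qquad\langle x_i,y_j\rangle=\delta_{ij},\tag{7}$$
with $t_i>0$, $x_i\in K$, and each $y_i$ exposed in $K^*$. For any $s_i>0$, the vector $w=\sum s_iy_i$ lies in $(K^*)^\circ$. By (∗), $(x_i/s_i,\,s_iy_i)\in\Gamma_w$, so
$$H_wx_i=s_i^2y_i .\tag{8}$$

We claim that $H_b\succ0$ for every $b\in(K^*)^\circ$. Put $e=H_b^{-1}b\in K^\circ$. Given $z\ne0$, choose $\lambda$ with $a=z+\lambda e\in K^\circ$, and decompose $(a,b)$ as in (7). By (8) with all $s_i=1$, we have $H_bx_i=y_i$, and so $e=\sum x_i$. Thus $z=\sum(t_i-\lambda)x_i$ and
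$$\langle H_bz,z\rangle=\sum(t_i-\lambda)^2>0 .$$

Now take an arbitrary pair $(a,b)$ and put $s_i=t_i^{-1/2}$ in (8). Then $H_w\succ0$, $H_w(K)=K^*$ and $H_wa=b$. By Proposition 1, $K$ is symmetrizable. □

**Concluding remarks and open problems.** In finite dimensions, diagonal stability of an individual positive stable **Z**-transformation holds on every proper cone, once diagonal matrices are understood as sums over extreme rays. The uniform version that underlies the Gowda–Tao theorem characterizes the symmetrizable cones. We leave two questions open.

1. The number of extreme rays needed in Theorem 2, in the worst case in dimension $n$, lies between $\lfloor(n+1)^2/4\rfloor$ and $n(n+1)/2$. What is its exact value?
2. Can "three" be replaced by "two" in Theorem 3(d)?
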